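\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\Mmax}{M_{\max}}

\title{Confidence intervals for maximum unseen probabilities via a weighted union bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When categories are recorded by presence or absence, one often needs a bound on the prevalence of every category that the sample has missed. The main theorem of Colombi, Beraha, Painsky and Favaro gives such a bound for countable alphabets with summable prevalences. We give a simpler, self-contained proof, consisting of a union bound, a Chernoff bound and one multiplication. It shows that the bound holds for all values of its tuning exponent at once. The comparison between the data-dependent exponent and an oracle value is therefore unnecessary, as is the side condition that this comparison requires. The same argument yields the bounds for finite alphabets. We also prove a matching lower bound, correcting the confidence level in the original statement.
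\end{abstract}

\section{Introduction}

\subsection{Background and motivation}

A survey that has never recorded a species still says something about how common that species can be. In the Bernoulli product model, the presence of symbol $j$ in sampling unit $i$ is described by independent variables $X_{ij}\sim\mathrm{Bernoulli}(p_j)$, for $n$ units and an alphabet of size $M\le\infty$. Write $N_j=\sum_{i=1}^nX_{ij}$, and call $j$ \emph{unseen} if $N_j=0$. The quantity of interest is the \emph{maximum unseen probability}
\[
\Mmax=\max_{j:N_j=0}p_j,
\]
taken to be zero when no symbol is unseen.

\citet{CBPF}, henceforth CBPF, construct upper confidence bounds for $\Mmax$. Their central result, Theorem~3.4, allows $M=\infty$ and requires the total mass $S=\sum_jp_j$ to be finite, but not known. Its proof has three stages. First, $\Mmax$ is dominated by the $\ell_r$-norm of the unseen probabilities, and Markov's inequality gives a bound for one deterministic exponent $r$. Second, $S$ is replaced by an upper confidence bound $S^\star$. Third, since the exponent actually used is random, the resulting bound is compared with the bound at an oracle exponent. This last stage rests on the sign of the derivative of an auxiliary function, and it imposes a side condition on the unknown $S$.

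\subsection{Preview of our contributions}

We replace the first stage by a union bound, after which the third stage is no longer needed. Let $w_j\ge0$ be nonrandom weights with $\sum_jw_j\le1$, and let $\gamma\in(0,1)$. Symbol $j$ is unseen with probability $(1-p_j)^n$. The probability that some symbol with $(1-p_j)^n\le\gamma w_j$ is unseen is thus at most $\sum_j\gamma w_j\le\gamma$. In other words,
\begin{equation}\label{eq:union}
\PP_p\bigl((1-p_j)^n>\gamma w_j\ \text{for every unseen } j\bigr)\ge1-\gamma .
\end{equation}
The weights are used only in the analysis, so they may depend on $p$.

Take $w_j=p_j/S$. On the event in \eqref{eq:union}, every unseen symbol satisfies $p_j\le(S/\gamma)(1-p_j)^n$. Multiplying by $p_j^{r-1}$ gives
\[
\Mmax^r\le\frac S\gamma\max_{x\in[0,1]}x^{r-1}(1-x)^n ,
\]
which is exactly the $r$-norm bound of CBPF. The event does not involve $r$, so $r$ may be chosen after seeing the data. What remains is to check that $S\le S^\star$ with high probability, and this is a Chernoff bound.

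Our main result, Theorem~\ref{thm:main}, contains Theorem~3.4 of CBPF with the same statistic, constants and confidence level. Its complete proof is in Section~\ref{app:main} and uses no other result of this paper or of CBPF. The remaining statements are complements. Section~\ref{sec:bounded} obtains the finite-alphabet bounds from other choices of weights, and Section~\ref{sec:lower} treats the lower bound.

\subsection{Related work}

The $r$-norm construction is due to \citet{Painsky}, for multinomial sampling. CBPF carry it to the Bernoulli product model, and \citet{CBDF} use it to build Bayesian credible intervals. We know of no proof of Theorem~3.4 of CBPF other than the original one.

Inequality \eqref{eq:union} is the classical weighted Bonferroni argument; see, for example, \citet{WR}. The closest use of it that we know is in \citet[Section~3.3]{Ota}. They apply a probability-weighted union bound to unseen categories under multinomial sampling, where the total mass equals one and the resulting bound is deterministic. The statistic $S^\star$ and its coverage are due to \citet{Ayed}, and we include the short derivation. Our contribution is the observation that the weighted union bound implies all the $r$-norm bounds on a single event, together with the resulting proof for unknown total mass.

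\section{Bounded alphabet sizes}\label{sec:bounded}

Suppose that $M$ is finite and known, and put $\hat p_j=N_j/n$ and $m_b(p)=\sum_{j=1}^M(1-p_j)^b$. Using equal weights in \eqref{eq:union} gives a data-independent bound. Using weights proportional to $(1-p_j)^b$ gives a data-dependent one.

\begin{proposition}\label{prop:bounded}
Let $p\in[0,1]^M$ and $\alpha,\delta\in(0,1)$.
\begin{enumerate}
\item[(i)] With probability at least $1-\alpha$, for all $r>0$,
\[
\Mmax\le\Bigl(\frac M\alpha\Bigr)^{1/r}\frac r{n+r}\exp\Bigl(-\frac n{n+r}\Bigr).
\]
\item[(ii)] Fix $1\le b<n$ and set $\epsilon=b\sqrt{(M/n)\log(1/\delta)}$. With probability at least $1-\alpha-\delta$, every unseen symbol $j$ satisfies
\[
p_j\le\frac1{n-b}\log\frac{m_b(\hat p)+\epsilon}{\alpha}.
\]
\end{enumerate}
\end{proposition}

Part (i) with $r=\log(M/\alpha)$ is Theorem~2.1 of CBPF. Part (ii) is the bound of their Theorem~2.2, without its $O(n^{-2})$ remainder. Neither part needs their assumption $\log M=o(n)$.

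\section{Unbounded alphabet sizes}\label{sec:unbounded}

Let $\mathcal F$ be the set of sequences $p\in[0,1]^{\mathbb N}$ with $S=\sum_jp_j<\infty$. The estimator $\hat S=n^{-1}\sum_jN_j$ has mean $S$, so it is almost surely finite.

\subsection{A data-dependent bound, valid for every exponent}

For $r\ge1$, $s>0$ and $\gamma\in(0,1)$, CBPF define
\[
U_n(r,s;\gamma)=\Bigl(\frac s\gamma\Bigr)^{1/r}\Bigl(\frac{r-1}{n+r-1}\Bigr)^{(r-1)/r}\Bigl(\frac n{n+r-1}\Bigr)^{n/r},
\]
with $0^0=1$. For $c\ge0$, the function $x^c(1-x)^n$ is maximised on $[0,1]$ at $x=c/(n+c)$, as its logarithmic derivative $c/x-n/(1-x)$ shows. The definition therefore says that
\begin{equation}\label{eq:U}
U_n(r,s;\gamma)^r=\frac s\gamma\max_{x\in[0,1]}x^{r-1}(1-x)^n .
\end{equation}

\begin{theorem}\label{thm:main}
Let $p\in\mathcal F$, $n\ge1$ and $0<\beta<\alpha<1$, and set
\[
S^\star=\left(\sqrt{\frac{\log(1/\beta)}{2n}}+\sqrt{\frac{\log(1/\beta)}{2n}+\hat S}\right)^2 .
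\]
\begin{enumerate}
\item[(i)] With probability at least $1-\alpha$, we have $S\le S^\star$ and
\[
\Mmax\le U_n(r,S^\star;\alpha-\beta)\qquad\text{simultaneously for all } r\ge1 .
\]
\item[(ii)] \emph{(CBPF, Theorem 3.4.)} Let $n\ge2$, and define
\[
R^\star=\log\frac{S^\star}{\alpha-\beta}+\log n-\log\log n,\qquad
r^\star=\log\frac S\alpha+\log n-\log\log n .
\]
If
\begin{equation}\label{eq:side}
(r^\star-1)+\log(r^\star-1)\ge1+\log\log n ,
\end{equation}
then $\PP_p\bigl(\Mmax\le U_n(R^\star,S^\star;\alpha-\beta)\bigr)\ge1-\alpha$.
\end{enumerate}
\end{theorem}

We use \eqref{eq:side} only to ensure that $R^\star\ge1$ on the event in (i), so that $U_n$ is defined there. With $\max\{R^\star,1\}$ in place of $R^\star$, the bound is valid for every $p\in\mathcal F$ with no side condition. One may also take the best exponent for the observed sample.

\begin{corollary}\label{cor:best}
Let $u_n(s;\gamma)$ be the unique solution in $(0,1)$ of $\gamma u=s(1-u)^n$. Then
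\[
\min_{r\ge1}U_n(r,s;\gamma)=u_n(s;\gamma)\le\frac{W(ns/\gamma)}n ,
\]
where $W$ is the inverse of $x\mapsto xe^x$ on $[0,\infty)$. In the setting of Theorem~\ref{thm:main},
\[
\PP_p\bigl(\Mmax\le u_n(S^\star;\alpha-\beta)\bigr)\ge1-\alpha .
\]
\end{corollary}

This interval is never longer than that of CBPF. For fixed $s$ and $\gamma$, the expansion $W(x)=\log x-\log\log x+o(1)$ gives
\[
u_n(s;\gamma)\le\frac1n\Bigl(\log\frac s\gamma+\log n-\log\log n+o(1)\Bigr).
\]
With $s=1$, the corollary also shows that the optimised bound of \citet{Painsky} and the bound of \citet{Ota} coincide when computed at the same level.

\subsection{A matching lower bound}\label{sec:lower}

Call a statistic $T$ \emph{valid} if $\PP_p(\Mmax\le T)\ge1-\alpha$ for every $p\in\mathcal F$. For $S,\theta>0$, put
\[
\varepsilon_n(\theta)=\frac1n\Bigl(\log\frac S\theta+\log n-\log\log n\Bigr),
\qquad \theta_0=-\log(1-\alpha).
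\]

\begin{proposition}\label{prop:lower}
For every $S>0$ and $\varepsilon\in(0,1)$ there is a $p\in\mathcal F$ of total mass $S$ such that every valid $T$ satisfies
\begin{equation}\label{eq:lower}
\PP_p(T\ge\varepsilon)\ge1-\alpha-\exp\bigl\{-\lfloor S/\varepsilon\rfloor(1-\varepsilon)^n\bigr\}.
\end{equation}
For fixed $S,\theta$ and $\varepsilon=\varepsilon_n(\theta)$, the right-hand side tends to $1-\alpha-e^{-\theta}$ as $n\to\infty$.
\end{proposition}

The limit is positive for every $\theta>\theta_0$, and it approaches $1-\alpha$ as $\theta$ grows. Hence the rate $(\log n-\log\log n)/n$ cannot be improved. Letting $S\to\infty$ in \eqref{eq:lower} with $n$ fixed also shows that no constant below one is valid, which is Theorem~3.1 of CBPF.

Theorem~3.5 of CBPF asserts more: that $T\ge\varepsilon_n(\theta_0)+o(1/n)$ with probability at least $1-\alpha$, under some $p$ of total mass $S$. We do not prove that assertion, because it fails as stated.

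\begin{proposition}\label{prop:counter}
Let $\alpha<1/2$, $S=2/5$ and $\theta=3\alpha/2$. Then $\theta>\theta_0$, and there are statistics $T_n$, valid for all large $n$, such that
\[
\PP_p\Bigl(T_n=\varepsilon_n(\theta_0)-\frac{\log(\theta/\theta_0)}n\Bigr)\longrightarrow\frac12
\]
uniformly over all $p\in\mathcal F$ of total mass $S$.
\end{proposition}

For these statistics, the probability in the original assertion is at most $1/2+o(1)$, which is eventually below $1-\alpha$. The conclusion of CBPF about the optimal rate is unaffected.

\section{Discussion}

The proof of Theorem~\ref{thm:main} shares two calculations with the original one: the maximisation in \eqref{eq:U} and the lower-tail bound for $\hat S$. These are the calculations that define $U_n$ and $S^\star$. The smoothed functional, the coverage statement at an oracle exponent, the auxiliary function and its monotonicity analysis have all been removed. Corollary~\ref{cor:best} explains why nothing is lost: at its best exponent, the $r$-norm bound equals the union bound.

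All our statements concern a fixed sample size. Coverage at a data-dependent stopping time requires a separate argument, which we do not pursue.

\clearpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand\thesection{A\arabic{section}}
\renewcommand\theequation{A\arabic{equation}}
\begin{center}\Large Appendix\end{center}

\section{Proof of the main theorem}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $S=0$, then $\Mmax=0$ and there is nothing to prove. Assume $S>0$, and put $\gamma=\alpha-\beta$ and $a=\log(1/\beta)/(2n)$.

\emph{Step 1: the unseen symbols.} Let $J=\{j:(1-p_j)^n\le\gamma p_j/S\}$. Then
\[
\PP_p(\text{some } j\in J\text{ is unseen})\le\sum_{j\in J}(1-p_j)^n\le\sum_j\frac{\gamma p_j}S=\gamma .
\]

\emph{Step 2: the total mass.} For $t>0$, independence and $1-e^{-t}\ge t-t^2/2$ give
\[
\EE_pe^{-tn\hat S}=\prod_j\bigl(1-p_j(1-e^{-t})\bigr)^n\le e^{-nS(t-t^2/2)} .
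\]
By Markov's inequality,
\begin{equation}\label{eq:chernoff}
\PP_p\bigl(\hat S\le(1-t)S\bigr)\le e^{-nSt^2/2}.
\end{equation}
For $t=2\sqrt{a/S}$ the right-hand side equals $\beta$. So with probability at least $1-\beta$ we have $\hat S>S-2\sqrt{aS}$. This reads $(\sqrt S-\sqrt a)^2<a+\hat S$, and it implies $S\le S^\star$.

\emph{Step 3: conclusion.} With probability at least $1-\gamma-\beta=1-\alpha$, no symbol of $J$ is unseen and $S\le S^\star$. On this event, every unseen $j$ satisfies $p_j\le(S^\star/\gamma)(1-p_j)^n$. For any $r\ge1$, multiplying by $p_j^{r-1}$ and using \eqref{eq:U} gives
\[
p_j^r\le\frac{S^\star}\gamma\,p_j^{r-1}(1-p_j)^n\le U_n(r,S^\star;\gamma)^r .
\]
This proves (i). Condition \eqref{eq:side} entails $r^\star>1$, and $R^\star\ge r^\star$ on the same event, so taking $r=R^\star$ proves (ii).
\end{proof}

\section{Remaining proofs for Section~\ref{sec:unbounded}}

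\begin{proof}[Proof of Corollary~\ref{cor:best}]
The function $\gamma x-s(1-x)^n$ increases strictly from $-s$ to $\gamma$ on $[0,1]$, so it has a unique root $u\in(0,1)$. Choosing $x=u$ in \eqref{eq:U} gives
\[
U_n(r,s;\gamma)^r\ge\frac s\gamma\,u^{r-1}(1-u)^n=u^r .
\]
Equality holds for $r=1+nu/(1-u)$, since the maximiser in \eqref{eq:U} is then $u$. Next, $\gamma u\le se^{-nu}$ gives $nu\,e^{nu}\le ns/\gamma$, that is, $nu\le W(ns/\gamma)$. The coverage statement follows from Theorem~\ref{thm:main}(i).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
We use the same configuration as CBPF. Give $k=\lfloor S/\varepsilon\rfloor$ symbols prevalence $\varepsilon$, one symbol prevalence $S-k\varepsilon$, and all others prevalence zero. If $T<\varepsilon$, then either $\Mmax>T$ or all of the first $k$ symbols have been seen. Hence
\[
\PP_p(T<\varepsilon)\le\alpha+\bigl(1-(1-\varepsilon)^n\bigr)^k\le\alpha+\exp\{-k(1-\varepsilon)^n\}.
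\]
For $\varepsilon=\varepsilon_n(\theta)$ we have $n\varepsilon\sim\log n$ and $n\varepsilon^2\to0$. Thus $(1-\varepsilon)^n\sim e^{-n\varepsilon}=\theta\log n/(Sn)$, and
\begin{equation}\label{eq:limit}
\frac S\varepsilon(1-\varepsilon)^n\longrightarrow\theta .
\end{equation}
Since $k\sim S/\varepsilon$, the limit follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
By convexity, $\theta_0\le(2\log2)\alpha<\theta$. Put $Z=\sum_jN_j$ and
\[
\varepsilon=\varepsilon_n(\theta)=\varepsilon_n(\theta_0)-n^{-1}\log(\theta/\theta_0),
\]
computed with $S=2/5$. Let $T_n=\varepsilon$ if $Z$ is odd and $\hat S\le9/20$, and let $T_n=1$ otherwise.

To check validity, let $p\in\mathcal F$ have total mass $s$. If $s>1/2$, then \eqref{eq:chernoff} with $t=1/10$ gives $\PP_p(T_n\ne1)\le e^{-n/400}$, which is below $\alpha$ for large $n$. If $s\le1/2$, then every $p_i\le1/2$, and so
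\[
\EE_p(-1)^{Z-N_j}=\prod_{i\ne j}(1-2p_i)^n\ge0 .
\]
Thus $Z-N_j$, which is independent of $N_j$, is odd with probability at most $1/2$. The event $\Mmax>T_n$ requires a symbol $j$ with $p_j>\varepsilon$, $N_j=0$ and $Z-N_j$ odd. At most $1/(2\varepsilon)$ symbols have $p_j>\varepsilon$. By \eqref{eq:limit},
\[
\PP_p(\Mmax>T_n)\le\frac{(1-\varepsilon)^n}{4\varepsilon}\longrightarrow\frac{\theta}{4\cdot(2/5)}=\frac{15}{16}\,\alpha .
\]
Neither bound depends on $p$, so $T_n$ is valid for large $n$.

Finally, let $s=2/5$. Then $0\le\EE_p(-1)^Z=\prod_j(1-2p_j)^n\le e^{-4n/5}$. Since $\operatorname{Var}\hat S\le s/n$, Chebyshev's inequality gives $\PP_p(\hat S>9/20)\le160/n$. Hence $\PP_p(T_n=\varepsilon)\to1/2$ uniformly over such $p$.
\end{proof}

\section{Proofs for Section~\ref{sec:bounded}}

\begin{proof}[Proof of Proposition~\ref{prop:bounded}]
(i) Apply \eqref{eq:union} with $\gamma=\alpha$ and $w_j=1/M$. On the resulting event, for every unseen $j$ and every $r>0$, writing $x=r/(n+r)$,
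\[
p_j^r\le\frac M\alpha\,p_j^r(1-p_j)^n\le\frac M\alpha\,x^r(1-x)^n\le\frac M\alpha\,x^re^{-nx}.
\]
Taking $r$th roots gives the claim.

(ii) If $m_b(p)=0$, all symbols are seen almost surely. Otherwise, apply \eqref{eq:union} with $\gamma=\alpha$ and $w_j=(1-p_j)^b/m_b(p)$. With probability at least $1-\alpha$, every unseen $j$ satisfies
\[
e^{-(n-b)p_j}\ge(1-p_j)^{n-b}>\frac{\alpha}{m_b(p)} .
\]
It remains to show that $m_b(p)\le m_b(\hat p)+\epsilon$ with probability at least $1-\delta$. As indicated by CBPF, we use the inequality of \citet{McD}: if $f$ is a function of $m$ independent variables, and changing any one of them changes $f$ by at most $c$, then $\PP(f\le\EE f-\epsilon)\le\exp\{-2\epsilon^2/(mc^2)\}$. The function $x\mapsto(1-x)^b$ is $b$-Lipschitz on $[0,1]$, so this applies to $f=m_b(\hat p)$ with $m=nM$ and $c=b/n$. The same function is convex, so $\EE_pm_b(\hat p)\ge m_b(p)$. Therefore
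\[
\PP_p\bigl(m_b(\hat p)\le m_b(p)-\epsilon\bigr)\le\delta^2\le\delta . \qedhere
\]
\end{proof}

\end{document}
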